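# Finite-Time Behavior of Feedback Distributed Gradient Descent via a Hitting-Probability Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback distributed gradient descent (F-DGD) regulates a stable linear plant by letting each of $N$ agents average a copy of the whole input and apply its own block. In a large network, the copies can disagree for a long time while the plant is operating. We determine which input is applied in the meantime. We assume smooth convex costs of the local input and measured outputs, a positive semidefinite mixing matrix, zero initial copies, and a constant stepsize $\eta$ below an explicit threshold. With each time $k$ we associate a game in which agent $j$ weights the cost of agent $i$ by the probability that a random walk from $i$ reaches $j$ in about $k$ steps. If the total cost is strongly convex, the applied input is close to the Nash equilibrium of this game outside a bounded number of intervals $[k,2k)$. This bound involves neither $N$ nor the spectral gap. Under convexity alone, with bounded data per agent, the worst-case optimality gap per agent has order $\mathcal R_k/(\eta k)$ on every graph, where $\mathcal R_k$ is the expected number of nodes that the walk visits in $k$ steps. For fixed $\eta$ and $2\le k\le N$, this order is $k^{-1/2}$ on rings, $1/\log k$ on two-dimensional tori, and constant on expanders.

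## I. Introduction

Feedback optimization steers a dynamical system to an optimal steady state by running an optimization algorithm on measured outputs, so that disturbances need not be known [2]. Mehrnoosh and Bianchin [1] introduced a distributed controller of this type, F-DGD. Each agent stores a copy of the entire input, averages it with the neighboring copies, and takes a gradient step on its private cost. The plant receives one block from each copy, and hence responds to an input that, in general, no agent holds.

The error bound in [1] depends on the spectral gap of the control graph. On a large network, however, the plant may run for a long time before information has crossed the graph. We therefore ask: *which input does F-DGD apply before the copies have mixed, and how suboptimal is it?*

Distributed gradient descent has been analyzed in [3] and more sharply in [4], [5]. The work [6] replaces the spectral gap by an effective number of neighbors, defined through a discounted random walk. These works evaluate each gradient at the local copy, whereas F-DGD evaluates it at the response to the applied input. Closest to our answer is [7], where a controller without communication is shown to settle at the Nash equilibrium of the agents' own costs. Our game interpolates between a regularized version of that equilibrium and the social optimum. Sparsity can also be exploited by changing the algorithm [8], [9]. We study F-DGD as it stands, and our lower bounds concern only this method.

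We make three contributions, under Assumptions 1–4 below. First, we identify a time-dependent game whose equilibrium F-DGD follows at all but boundedly many time scales, when the total cost is strongly convex. Second, for convex costs we determine the worst-case last-iterate optimality gap on every graph, up to a factor depending only on the time constant of the plant. Third, we evaluate this gap on standard graphs. At a fixed stepsize, rings are optimal up to constants among graphs with weights bounded below, although their spectral gap vanishes.

Several ideas are borrowed. Comparing gradient iterates with a regularization path is familiar in statistics [10]. Our time-weighted estimates adapt the smoothing argument for gradient flows [11], and the summation over scales is in the spirit of quasi-orthogonality for Galerkin methods [12]. The random-walk tools are classical [13].

Section II states the problem and Section III constructs the game. Section IV proves the main results, Section V gives examples, and Section VI concludes.

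**Notation.** We use $\|\cdot\|$ for Euclidean and spectral norms and $e_j$ for coordinate vectors. The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on the constant $\tau$ defined below.

## II. Problem Setting

### A. System to control

Consider the plant
$$x^{k+1}=Ax^k+Bu^k+Eq,\qquad y^k=Cx^k+Du^k,$$
where $q$ is a constant unknown disturbance. Agent $i\in\{1,\dots,N\}$ actuates the block $u_i$ of $u$ and measures the block $y_i$ of $y$.

**Assumption 1 (*Stability*).** The matrix $A$ is Schur stable. □

We can thus fix a norm $\|x\|_P=(x^\top Px)^{1/2}$ and a time constant $\tau\ge1$ such that
$$\|Ax\|_P\le(1-1/\tau)\|x\|_P,\qquad \|Cx\|\le\|x\|_P.$$
Let $\theta:=\tau\max_{\|v\|=1}\|(I-A)^{-1}Bv\|_P$. The steady-state output is $\bar y(u):=Gu+Hq$, where $G=[G_{ij}]=C(I-A)^{-1}B+D$ and $H=C(I-A)^{-1}E$. The deviation $\tilde x^k:=x^k-(I-A)^{-1}(Bu^k+Eq)$ satisfies
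$$\tilde x^{k+1}=A\tilde x^k-(I-A)^{-1}B(u^{k+1}-u^k),\qquad y^k=\bar y(u^k)+C\tilde x^k.\tag{1}$$

### B. Control graph

**Assumption 2 (*Mixing matrix*).** The matrix $W=[w_{ij}]$ is symmetric, doubly stochastic and positive semidefinite, and its graph is connected. □

Semidefiniteness can be obtained by replacing $W$ with $(I+W)/2$. Put $\mathcal L:=I-W$, so that $0\preceq\mathcal L\preceq I$, and define
$$\|h\|_{\mathcal L}^2:=h^\top\mathcal Lh,\qquad \|h\|_\lambda^2:=\|h\|_{\mathcal L}^2+\lambda\|h\|^2.$$
The effective resistance $R_{ij}$ is the least nonnegative constant such that $(h_i-h_j)^2\le R_{ij}\|h\|_{\mathcal L}^2$ for all $h$. We have $R_{jj}=0$ and, taking $h=e_i$, $R_{ij}\ge1$ for $i\ne j$. A path of $t$ edges from $i$ to $j$ with weights at least $w$ gives $R_{ij}\le t/w$.

### C. Control objective

The agents seek to minimize
$$f(u):=\sum_{i=1}^Nf_i(u),\qquad f_i(u):=\Phi_i(\bar y_i(u)).$$

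**Assumption 3 (*Costs*).** Each $\Phi_i$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $u^*$. □

**Remark 1 (*Cost model*).** The blocks $y_i$ may repeat the same measurements and may contain $u_i$. This covers the costs $\Phi_i(u_i,y)$ of [1, Remark 2] and the costs $\Phi_i(u_i,y_i)$ of [7]. It does not cover costs evaluated at an agent's copies of other agents' inputs, which [1] also allows. □

Let $f^*:=f(u^*)$, and let $\mu\ge0$ be a strong convexity modulus of $f$. Write $\Phi(y):=\sum_i\Phi_i(y_i)$ and $\mathcal B(y,y'):=\Phi(y)-\Phi(y')-\langle\nabla\Phi(y'),y-y'\rangle$. By [14, Thm. 2.1.5],
$$\tfrac1{2L}\|\nabla\Phi(y)-\nabla\Phi(y')\|^2\le\mathcal B(y,y')\le\tfrac L2\|y-y'\|^2.\tag{2}$$
The quantity $\mathcal B_f(u,u'):=\mathcal B(\bar y(u),\bar y(u'))$ is at least $\frac\mu2\|u-u'\|^2$, and $\mathcal B_f(u,u^*)=f(u)-f^*$.

## III. The F-DGD Method and Its Game

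Let $G_i$ be the $i$th block row of $G$. The F-DGD law [1] is
$$u_{(i)}^{k+1}=\sum_lw_{il}u_{(l)}^k-\eta\,G_i^\top\nabla\Phi_i(y_i^k),$$
and agent $j$ applies the $j$th block of $u_{(j)}^k$.

Stack the copies into $U$, where $U_{ij}$ is the $j$th block of $u_{(i)}$, and let $\mathcal L$ act on the index $i$. With $(SU)_j:=U_{jj}$ and $(\Gamma p)_{ij}:=G_{ij}^\top p_i$, the law reads
$$U^{k+1}=U^k-\mathcal LU^k-\eta\Gamma\nabla\Phi(y^k),\qquad u^k=SU^k.\tag{3}$$
We have $\Gamma^\top=GS+\Xi$, where $(\Xi U)_i:=\sum_jG_{ij}(U_{ij}-U_{jj})$. Because of $\Xi$, (3) is in general not a gradient iteration, even for a static plant.

Let $\chi$ be the spectral norm of the $N\times N$ matrix $[\sqrt{R_{ij}}\,\|G_{ij}\|]$. The definition of $R_{ij}$ gives
$$\|\Xi U\|\le\chi\|U\|_{\mathcal L},\qquad\text{and clearly}\quad\|\Gamma\|\le\|G\|.\tag{4}$$

**Assumption 4 (*Initialization and stepsize*).** We have $U^0=0$, $\eta>0$, and $\sqrt{\eta L}\,\max\{\|G\|,\chi,\theta\}\le1/5$. □

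With $\sigma_{ij}:=\nabla_{u_j}f_i(u^*)$, we measure the size of the data by
$$d_j:=\|u_j^*\|+\eta\sum_iR_{ij}\|\sigma_{ij}\|,\qquad s_0:=\sqrt{\eta L}\,\|\tilde x^0\|_P,\qquad\delta^2:=\sum_jd_j^2+s_0^2.$$

**Remark 2 (*Locally coupled plants*).** Suppose that $B,C,D$ are block diagonal with norms at most $\gamma$, and that $[\|A_{ij}\|]$ has row and column sums at most $1-1/\tau$. Suppose also that $w_{ij}\ge w$ whenever $i\neq j$ and $A_{ij}\ne0$. Then $(A^t)_{ij}\ne0$ implies $R_{ij}\le t/w$. Expanding $(I-A)^{-1}=\sum_tA^t$ shows that $[R_{ij}\|G_{ij}\|]$ has row and column sums at most $\gamma^2\tau^2/w$. With $P=\gamma^2I$, Assumption 4 therefore admits a stepsize independent of $N$. The $d_j$ are bounded independently of $N$ whenever the optimal local inputs and the gradients $\nabla\Phi_i(\bar y_i(u^*))$ are. □

Fix a time $k\ge1$ and put $\lambda:=1/k$. Let $(X_t)$ be the random walk with transition matrix $W$. Let $\zeta$ be an independent geometric time with $\mathbb P(\zeta\ge t)=(1+\lambda)^{-t}$, so that $\mathbb E\zeta=k$. Define
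$$\psi_{ij}:=\mathbb P\big(j\in\{X_0,\dots,X_\zeta\}\mid X_0=i\big),\qquad c_j:=\lambda\sum_i\psi_{ij}.$$
In the *game at time $k$*, agent $j$ solves
$$\min_{u_j}\ \sum_{i=1}^N\psi_{ij}f_i(u)+\frac{c_j}{2\eta}\|u_j\|^2.\tag{5}$$
Its Nash equilibria are the zeros of the map $T$ given by
$$T(u)_j:=c_ju_j+\eta\sum_i\psi_{ij}\nabla_{u_j}f_i(u).$$
The dependence of $\psi$, $c_j$ and $T$ on $k$ is left implicit. We also set
$$\bar c_k:=\max_jc_j,\qquad\underline c_k:=\min_jc_j,\qquad\omega_k:=\lambda\max_j\sum_i\psi_{ij}^2\le\bar c_k.$$

**Lemma III.1 (*Hitting probabilities*).** Let $\kappa:=(\lambda I+\mathcal L)^{-1}$. Under Assumption 2:

(i) $c_j=1/\kappa_{jj}$ and $(\lambda I+\mathcal L)\psi_{\cdot j}=c_je_j$. Moreover,
$$c_j=\|\psi_{\cdot j}\|_\lambda^2=\min\{\|h\|_\lambda^2:h_j=1\},\qquad\lambda\le c_j\le\min\{2,\lambda N\}.$$

(ii) $1-\psi_{ij}\le c_jR_{ij}$.

(iii) The vector $h^{ij}:=\kappa(e_i-\psi_{ij}e_j)$ vanishes at $j$ and satisfies $\|h^{ij}\|_\lambda^2\le R_{ij}$ and $\lambda\|h^{ij}\|^2\le c_jR_{ij}^2$. □

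*Proof.* Since $\kappa=\sum_{t\ge0}(1+\lambda)^{-t-1}W^t$, the Markov property at the first visit to $j$ gives $\kappa_{ij}=\psi_{ij}\kappa_{jj}$. Hence $(\lambda I+\mathcal L)\psi_{\cdot j}=e_j/\kappa_{jj}$, and summing the entries gives $c_j=1/\kappa_{jj}$. By Cauchy–Schwarz, $h_j^2\le\kappa_{jj}\|h\|_\lambda^2$, with equality at $\psi_{\cdot j}$. The bounds on $c_j$ follow from its definition and from the choice $h=e_j$.

Claims (ii) and (iii) are trivial for $i=j$. For $i\ne j$, the vector $h:=h^{ij}$ has $h_j=0$ and $\|h\|_\lambda^2=h_i$. Thus $h_i^2\le R_{ij}h_i$, so $h_i\le R_{ij}$. Exchanging $i$ and $j$ gives
$$R_{ij}\ge\kappa_{jj}-\psi_{ji}\kappa_{ij}\ge\kappa_{jj}-\kappa_{ij}=(1-\psi_{ij})/c_j,$$
which is (ii). Outside $\{i,j\}$ we have $(1+\lambda)h=Wh$, so the maximum principle gives $0\le h_l\le h_i$ for all $l$. Finally, $\lambda\sum_lh_l=1-\psi_{ij}$, and so $\lambda\|h\|^2\le h_i(1-\psi_{ij})\le c_jR_{ij}^2$. ∎

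Define $\mathcal A(Z):=\mathcal LZ+\eta\Gamma\nabla\Phi(\bar y(SZ))$ and $(\Psi v)_{ij}:=\psi_{ij}v_j$. Then $S\Psi=I$ and $\|\Psi\|^2=\omega_k/\lambda$. Lemma III.1(i) links the controller to the game:
$$T(SZ)=\Psi^\top\big(\lambda Z+\mathcal A(Z)\big)\quad\text{for all }Z.\tag{6}$$

**Lemma III.2 (*Monotonicity*).** Under Assumptions 1–4,
$$\langle\mathcal A(Z)-\mathcal A(Z'),Z-Z'\rangle\ge\tfrac12\|Z-Z'\|_{\mathcal L}^2+\eta\mathcal B_f(SZ,SZ').\tag{7}$$
The game (5) has a unique equilibrium $\hat u^k$, and for all $u$,
$$\tfrac13\|T(u)\|\le\|u-\hat u^k\|\le\frac{2\|T(u)\|}{\underline c_k+\eta\mu}.\tag{8}$$
□

*Proof.* Let $p,p'$ be the gradients of $\Phi$ at $\bar y(SZ)$ and $\bar y(SZ')$. Put $a:=\|Z-Z'\|_{\mathcal L}$ and $g:=\sqrt{\eta/L}\,\|p-p'\|$. The left side of (7) equals
$$a^2+\eta\mathcal B_f(SZ,SZ')+\eta\mathcal B_f(SZ',SZ)+\eta\langle p-p',\Xi(Z-Z')\rangle.$$
By (2) and (4), the last two terms sum to at least $g^2/2-ga/5\ge-a^2/50$. This proves (7).

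Applying (6) and (7) to $\Psi u$ and $\Psi u'$ shows that $T$ is strongly monotone with modulus $(\underline c_k+\eta\mu)/2$. Being continuous, it has a unique zero, and the upper bound in (8) follows. Also, $\|\Gamma^\top\Psi\|=\|G+\Xi\Psi\|\le\|G\|+\sqrt2\chi$. Hence $T$ is Lipschitz with constant $2+(1+\sqrt2)/25<3$, which gives the lower bound. ∎

## IV. Tracking Analysis and Error Bounds

Assumptions 1–4 are in force throughout this section.

### A. Tracking of the equilibrium

We begin by comparing the closed loop with any point at which $\mathcal A$ is small.

**Proposition IV.1 (*Last-iterate estimate*).** Let $\lambda=1/k$, and let $Z$ and $\Sigma$ satisfy
$$\lambda(\|Z\|^2+s_0^2)\le\Sigma,\qquad|\langle\mathcal A(Z),U\rangle|\le2\sqrt\Sigma\,\|U\|_\lambda\quad\text{for all }U.\tag{9}$$
Then $\eta\mathcal B_f(u^k,SZ)\lesssim\Sigma$ and $\|T(u^k)\|^2\lesssim\omega_k\Sigma$. □

*Proof.* Put $z:=SZ$, $p^t:=\nabla\Phi(y^t)$, $\tilde p^t:=p^t-\nabla\Phi(\bar y(z))$, $\tilde U^t:=U^t-Z$ and $\Delta^t:=U^{t+1}-U^t$. By (3),
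$$-\Delta^t=\mathcal L\tilde U^t+\eta\Gamma\tilde p^t+\mathcal A(Z).\tag{10}$$
Define
$$a_t:=\|\tilde U^t\|_{\mathcal L},\quad g_t:=\sqrt{\eta/L}\,\|\tilde p^t\|,\quad s_t:=\sqrt{\eta L}\,\|\tilde x^t\|_P,\quad F_t:=\eta\mathcal B_f(u^t,z),$$
and $\mathcal D_t:=a_t^2+g_t^2+s_t^2+F_t$. We proceed in four steps.

*1) Storage function for the error.* By (1), $s_{t+1}\le(1-\frac1\tau)s_t+\frac1{5\tau}\|\Delta^t\|$. Convexity of the square gives
$$\tau(s_{t+1}^2-s_t^2)\le-s_t^2+\tfrac1{25}\|\Delta^t\|^2.\tag{11}$$
Expanding the definition of $\mathcal B$ and using (2),
$$\eta\langle\tilde p^t,GS\tilde U^t\rangle=F_t+\eta\mathcal B(\bar y(z),y^t)-\eta\mathcal B(\bar y(u^t),y^t)\ge F_t+\tfrac12g_t^2-\tfrac12s_t^2.\tag{12}$$
Let $V_t:=\|\tilde U^t\|^2+2\tau s_t^2$. From (4) and (9)–(12),
$$V_{t+1}-V_t\le-2a_t^2-2F_t-g_t^2-s_t^2+\tfrac25g_ta_t+4\sqrt\Sigma\big(a_t+\sqrt\lambda\|\tilde U^t\|\big)+\tfrac{27}{25}\|\Delta^t\|^2.$$
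Taking $U=\mathcal A(Z)$ in (9) gives $\|\mathcal A(Z)\|^2\le8\Sigma$. Therefore
$$\|\Delta^t\|^2\le\big(a_t+g_t/5+\sqrt{8\Sigma}\big)^2\le\tfrac43a_t^2+\tfrac8{25}g_t^2+64\Sigma.$$
The three cross terms are at most $\frac15(a_t^2+g_t^2)$, $\frac1{10}a_t^2+40\Sigma$ and $\lambda\|\tilde U^t\|^2+4\Sigma$, respectively. Hence
$$V_{t+1}\le(1+\lambda)V_t-\tfrac14\mathcal D_t+114\Sigma.$$
Since $(1+\lambda)^k\le e$ and $V_0\le2\tau k\Sigma$, we obtain
$$\|U^k\|^2+\sum_{t<k}\mathcal D_t\lesssim k\Sigma.\tag{13}$$

*2) Storage function for the increments.* Put
$$\dot a_t:=\|\Delta^t\|_{\mathcal L},\quad\dot g_t:=\sqrt{\eta/L}\,\|p^{t+1}-p^t\|,\quad\dot s_t:=\sqrt{\eta L}\,\|\tilde x^{t+1}-\tilde x^t\|_P.$$
The increments satisfy the recursions (1) and (10), without the term $\mathcal A(Z)$. In place of (12), relations (1) and (2) give
$$\eta\langle p^{t+1}-p^t,GS\Delta^t\rangle\ge\dot g_t^2-\dot g_t\dot s_t\ge\tfrac12\dot g_t^2-\tfrac12\dot s_t^2.$$
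The computation of Step 1, applied to $Y_t:=\|\Delta^t\|^2+2\tau\dot s_t^2$, thus yields
$$Y_{t+1}\le Y_t-\tfrac14\dot a_t^2.\tag{14}$$
Moreover, (1) and the inequalities $\|x\|_P/\tau\le\|(I-A)x\|_P\le2\|x\|_P$ imply
$$Y_t\asymp\|\Delta^t\|^2+s_t^2.\tag{15}$$

*3) Variation of the cost.* Smoothness of $\Phi$ and (1) give
$$F_{t+1}-F_t\le\eta\langle\tilde p^t,GS\Delta^t\rangle+\tfrac15s_t\|\Delta^t\|+\tfrac1{50}\|\Delta^t\|^2.$$
Taking the inner product of (10) with $\Delta^t$ gives
$$\eta\langle\tilde p^t,GS\Delta^t\rangle\le-\|\Delta^t\|^2+\big(a_t+g_t/5+2\sqrt\Sigma\big)\dot a_t+2\sqrt{\lambda\Sigma}\,\|\Delta^t\|.$$
Let $J_t:=F_t+\tau s_t^2\le\tau\mathcal D_t$. Adding (11) and using Young's inequality,
$$J_{t+1}-J_t\le-\tfrac12\big(\|\Delta^t\|^2+s_t^2\big)+3\sqrt{\mathcal D_t+\Sigma}\;\dot a_t+4\lambda\Sigma.\tag{16}$$

*4) Weighted summation.* Let $\mathcal I:=\sum_{t<k}(t+1)Y_t$. Multiplying (14) by $(t+1)^2$ and summing gives
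$$k^2Y_k+\tfrac14\sum_{t<k}(t+1)^2\dot a_t^2\le2\mathcal I.$$
Now multiply (16) by $t+1$ and sum. By (13), (15), Cauchy–Schwarz and the last inequality,
$$kJ_k+\mathcal I\lesssim k\Sigma+\sqrt{k\Sigma\,\mathcal I}.$$
Hence $\mathcal I\lesssim k\Sigma$, $J_k\lesssim\Sigma$ and $Y_k\lesssim\lambda\Sigma$. The bound on $J_k$ proves the first claim. By (3), (13) and (15),
$$\|\lambda U^k+\mathcal A(U^k)\|\le\lambda\|U^k\|+\|\Delta^k\|+s_k/5\lesssim\sqrt{\lambda\Sigma}.$$
The second claim now follows from (6). ∎

The next lemma constructs a comparison point that applies $u^*$ without requiring distant agents to know it.

**Lemma IV.2 (*Localized optimal copies*).** There is a point $Z^*$ with $SZ^*=u^*$ and $\lambda Z^*+\mathcal A(Z^*)=S^\top T(u^*)$. With $\Sigma_0:=\sum_jc_jd_j^2$, it satisfies
$$\lambda\|Z^*\|^2\le\Sigma_0,\qquad\|Z^*\|_\lambda^2\le2\delta^2,\qquad|\langle T(u^*),SU\rangle|\le\sqrt{\Sigma_0}\,\|U\|_\lambda\ \text{ for all }U.$$
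Moreover,
$$\|T(u^*)_j-c_ju_j^*\|\le c_j(d_j-\|u_j^*\|).\tag{17}$$
In particular, (9) holds for $Z=Z^*$ and $\Sigma=\Sigma_0+\lambda s_0^2\le\bar c_k\delta^2$. □

*Proof.* Set $Z^*_{lj}:=\psi_{lj}u_j^*-\eta\sum_ih^{ij}_l\sigma_{ij}$. Both identities follow from Lemma III.1(i) and the definition of $h^{ij}$. The triangle inequality, Lemma III.1 and $\sqrt{R_{ij}}\le R_{ij}$ give $\sqrt\lambda\|Z^*_{\cdot j}\|\le\sqrt{c_j}\,d_j$ and $\|Z^*_{\cdot j}\|_\lambda\le\sqrt2\,d_j$.

Optimality of $u^*$ means that $\sum_i\sigma_{ij}=0$, so
$$T(u^*)_j=c_ju_j^*-\eta\sum_i(1-\psi_{ij})\sigma_{ij}.$$
Lemma III.1(ii) gives (17), and hence $\|T(u^*)_j\|\le c_jd_j$. The remaining bound follows from $c_j\|U_{jj}\|^2\le\|U_{\cdot j}\|_\lambda^2$ and Cauchy–Schwarz. ∎

We can now state the first main result.

**Theorem IV.3 (*Tracking of the game*).** Let Assumptions 1–4 hold.

(i) For every $k\ge1$,
$$\|u^k-\hat u^k\|\lesssim\frac{\sqrt{\omega_k\bar c_k}}{\underline c_k+\eta\mu}\,\delta.$$

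(ii) If $\mu>0$, then any positive integers $k_1,\dots,k_M$ with $k_{n+1}\ge2k_n$ satisfy
$$\sum_{n=1}^M\|u^{k_n}-\hat u^{k_n}\|^2\lesssim M^{1/3}\frac{\delta^2}{(\eta\mu)^2}.$$
Consequently, for every $\epsilon>0$, the times at which $\|u^k-\hat u^k\|>\epsilon\delta$ can be covered by $\lesssim(\epsilon\eta\mu)^{-3}$ intervals of the form $[k,2k)$. □

*Proof.* Part (i) follows from Proposition IV.1, Lemma IV.2 and (8). We prove (ii) in three steps.

*1) Reduction to a static problem.* Put $k_{M+1}:=2k_M$ and $\lambda_n:=1/k_n$. By (7), the map $\lambda_nI+\mathcal A$ has a unique zero $Z_n$. This point satisfies (9) with $\lambda=\lambda_n$ and $\Sigma=\lambda_n(\|Z_n\|^2+s_0^2)$. Proposition IV.1, (8) and $\omega_k\le2$ give
$$(\eta\mu)^2\|u^{k_n}-\hat u^{k_n}\|^2\lesssim\lambda_n\|Z_n\|^2+\lambda_ns_0^2.$$
Since $\sum_n\lambda_n\le2$, it suffices to show that $\sum_{n\le M}\lambda_n\|Z_n\|^2\lesssim M^{1/3}\delta^2$.

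*2) An almost additive energy.* Let $p_n:=\nabla\Phi(\bar y(SZ_n))$ and
$$Q_n(Z):=\tfrac12\|Z\|_{\lambda_n}^2+\eta\big(f(SZ)-f^*\big).$$
The equation defining $Z_n$ says that $\nabla Q_n(Z_n)=-\eta\Xi^\top p_n$. For $l<n$, define
$$\Theta_{ln}:=Q_l(Z_l)-Q_n(Z_n)+\eta\langle p_n,\Xi(Z_l-Z_n)\rangle.\tag{18}$$
Expanding $Q_n$ around $Z_n$ gives
$$\Theta_{ln}=\tfrac{\lambda_l-\lambda_n}2\|Z_l\|^2+\tfrac12\|Z_l-Z_n\|_{\lambda_n}^2+\eta\mathcal B_f(SZ_l,SZ_n).\tag{19}$$
For $l<m<n$, we use (18) and then (2), (4) and (19) to get
$$\Theta_{lm}+\Theta_{mn}-\Theta_{ln}=\eta\langle p_m-p_n,\Xi(Z_l-Z_m)\rangle\le\tfrac25\sqrt{\Theta_{mn}\Theta_{lm}}.$$
Thus $\Theta_{lm}+\Theta_{mn}\le\frac54\Theta_{ln}$. Bisect the index range $\lceil\log_2M\rceil$ times. Since $(5/4)^3<2$ and $\lambda_{n+1}\le\lambda_n/2$,
$$\tfrac14\sum_{n\le M}\lambda_n\|Z_n\|^2\le\sum_{n\le M}\Theta_{n,n+1}\le\tfrac54M^{1/3}\,\Theta_{1,M+1}.$$

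*3) Bound on the total energy.* Take $Z^*$ from Lemma IV.2 with $\lambda=\lambda_n$. By (7) and $\Sigma_0\le2\delta^2$,
$$\tfrac12\|Z_n-Z^*\|_{\lambda_n}^2+\eta\big(f(SZ_n)-f^*\big)\le\sqrt2\,\delta\,\|Z_n-Z^*\|_{\lambda_n}.$$
Hence $\|Z_n\|_{\lambda_n}\lesssim\delta$ and $0\le Q_n(Z_n)\lesssim\delta^2$. With $p^*:=\nabla\Phi(\bar y(u^*))$, (2) also gives $\sqrt{\eta/L}\,\|p_n-p^*\|\lesssim\delta$. Furthermore, for every $U$,
$$\eta|\langle p^*,\Xi U\rangle|\le\eta\sum_{i,j}\|\sigma_{ij}\|\sqrt{R_{ij}}\,\|U_{\cdot j}\|_{\mathcal L}\le\delta\|U\|_{\mathcal L}.$$
Substituting these bounds and (4) in (18) gives $\Theta_{1,M+1}\lesssim\delta^2$, as required.

For the last claim, let $k_1$ be the first exceptional time, and let $k_{n+1}$ be the first one that is at least $2k_n$. If $M$ times are selected, then $M\epsilon^2\lesssim M^{1/3}(\eta\mu)^{-2}$, which bounds $M$. ∎

Theorem IV.3 describes F-DGD as a process of growing cooperation. Each weight $\psi_{ij}$ increases to one with $k$, while the penalty $c_j$, which anchors agent $j$ at its initial input, decreases to zero. In part (ii), the graph enters only through the resistances in $\chi$ and $\delta$. For the plants of Remark 2, their contribution is bounded in terms of local data.

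### B. Control error bounds

Let $\mathcal R_k:=\mathbb E\,|\{X_0,\dots,X_k\}|$, where $X_0$ is uniform on the agents. The second main result expresses the optimality gap through this expected range.

**Theorem IV.4 (*Sharp optimality gap*).** Let Assumptions 1–4 hold and let $k\ge1$.

(i) The applied input satisfies
$$f(u^k)-f^*\lesssim\frac1\eta\Big(\sum_jc_jd_j^2+\frac{s_0^2}k\Big),\qquad\|u^k-u^*\|\lesssim\frac{\bar c_k}{\underline c_k+\eta\mu}\,\delta.$$

(ii) If $d_j\le d$ for all $j$ and $s_0^2\le Nd^2$, then
$$\frac{f(u^k)-f^*}N\lesssim\frac{d^2\,\mathcal R_k}{\eta k}.$$

(iii) For every $W$ satisfying Assumption 2, every $\eta>0$ and every $k\ge1$, there is a problem satisfying the hypotheses of (ii), with $d=\tau=1$, for which
$$\frac{f(u^k)-f^*}N\ge\frac{\mathcal R_k}{340\,\eta k}.$$
□

*Proof.* We treat the three claims in order.

*1) Upper bounds.* The first bound is Proposition IV.1 with $Z=Z^*$. For the second, (17) gives $\|T(u^*)\|\le\bar c_k\delta$. Combine this with (8), Theorem IV.3(i) and $\omega_k\le\bar c_k$.

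*2) The range of the walk.* By definition, $\frac1N\sum_jc_j=\mathbb E\mathcal R_\zeta/k$. The sequence $\mathcal R_t$ is nondecreasing, and $\mathbb P(\zeta\ge k)\ge1/e$. Cutting the stationary walk into pieces of length $k$ gives $\mathcal R_t\le(1+t/k)\mathcal R_k$. Therefore
$$\frac{\mathcal R_k}{ek}\le\frac1N\sum_jc_j\le\frac{2\mathcal R_k}k.\tag{20}$$
Since $\mathcal R_k\ge1$, this proves (ii).

*3) Lower bound.* Take scalar inputs, the static plant $y=u$, and $\Phi_j(y_j)=\frac{c_j}{100\eta}(y_j-1)^2$. Then $\chi=\theta=s_0=0$ and $d_j=1$, and Assumption 4 holds with $L=1/(25\eta)$. Unrolling (3) gives
$$u_j^t=\frac{c_j}{50}\sum_{l<t}(W^{t-1-l})_{jj}\,(1-u_j^l).$$
We have $\sum_{t<k}(W^t)_{jj}\le e\,\kappa_{jj}=e/c_j$. By induction, $|u_j^t|\le1/10$ for all $t\le k$. Hence $f(u^k)-f^*\ge\sum_jc_j/(125\eta)$, and (20) completes the proof. ∎

Since $c_j\le N/k$, Theorem IV.4 shows that on each fixed network $f(u^k)\to f^*$, and that $u^k\to u^*$ if $\mu>0$. For the costs considered here, the applied input thus has no residual error of the kind allowed by the bound in [1]. Over a family of networks, at a fixed stepsize and fixed $d$ and $\tau$, the worst-case gap per agent tends to zero uniformly if and only if $\sup_W\mathcal R_k/k\to0$.

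**Remark 3 (*Effect of additional links*).** Raising an edge weight can only decrease the resistances, and so relaxes Assumption 4. By Lemma III.1(i), it can only increase the $c_j$. Links carry useful gradients between coupled agents, but they also average each input with copies that have received little information. □

## V. Examples

We illustrate the results analytically. In this section, hidden constants may also depend on the fixed dimension, degree bound or spectral gap of the family.

*Tori and expanders.* The series for $\kappa$ and $\kappa^2$ give
$$\frac1{c_j}=\sum_{t\ge0}\frac{(W^t)_{jj}}{(1+\lambda)^{t+1}},\qquad\sum_i\psi_{ij}^2=c_j^2\sum_{t\ge0}\frac{(t+1)(W^t)_{jj}}{(1+\lambda)^{t+2}}.$$
For the lazy simple walk on a $\nu$-dimensional torus with equal sides, the standard return estimate is $(W^t)_{jj}\asymp(t+1)^{-\nu/2}+1/N$. If the second eigenvalue of $W$ is at most $\beta<1$, then $1/N\le(W^t)_{jj}\le\beta^t+1/N$. For $2\le k\le N$, this gives the following orders.

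| Control graph | $c_j$ and $\mathcal R_k/k$ | $\omega_k$ |
|---|---|---|
| Ring | $k^{-1/2}$ | $k^{-1/2}$ |
| Two-dimensional torus | $1/\log k$ | $1/\log^2k$ |
| Three-dimensional torus | $1$ | $k^{-1/2}+k/N$ |
| Spectral gap bounded below | $1$ | $k^{-1}+k/N$ |

In the last three rows, the slow behavior is not confined to worst-case problems. Suppose that all $c_j$ equal a common value $c$, as on a torus. Suppose also that $\delta\le\frac54\|u^*\|$, which holds for small $\eta$ if $u^*\neq0$. Then (17) gives
$$\|T(u^*)\|\ge c\Big(\|u^*\|-\sqrt{\delta^2-\|u^*\|^2}\Big)\ge\frac c4\|u^*\|.$$
By (8), $\|\hat u^k-u^*\|\ge c\|u^*\|/12$. In those rows, $\omega_k/c\to0$ when $k\to\infty$ and $k/N\to0$. For fixed $\eta\mu>0$, Theorem IV.3(i) therefore gives
$$\|u^k-\hat u^k\|=o\big(\|\hat u^k-u^*\|\big).$$
The game thus accounts for the control error to leading order.

*Complete graph.* For $W=\mathbf 1\mathbf 1^\top/N$, we have $\psi_{ij}=k/(k+N)$ when $i\ne j$, and $c_j=N(k+1)/(k(k+N))$. For $1\ll k\ll N$, each agent gives almost no weight to any other agent's cost, although averaging is exact at every step. The game is then approximately the selfish game of [7], with the added penalty $\|u_j\|^2/(2\eta)$.

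*Optimality of the ring.* Let all edge weights be at least $w$. The $n$ agents nearest to $j$ satisfy $R_{ij}\le(n-1)/w$. Lemma III.1(ii) then gives $c_j\ge\lambda n(1-c_j(n-1)/w)$. Choosing $n=\min\{N,\lceil\sqrt{wk}\rceil\}$ yields
$$1/c_j\le k/N+2\sqrt{k/w}.$$
The ring has $1/c_j\asymp k/N+\sqrt k$. By (20), it minimizes $\mathcal R_k/k$ at every time, up to a factor depending on $w$.

*Planar graphs.* On a finite planar graph of bounded degree, the simple random walk from a uniform vertex avoids its starting point for $t\ge2$ steps with probability $\lesssim1/\log t$ [15, Thm. 1.4]. Let $\phi_j(t)$ be this avoidance probability from $j$. Since $w_{il}\le1$,
$$\|h\|_\lambda^2\le\lambda\sum_i\deg(i)h_i^2+\sum_{\text{edges }\{i,l\}}(h_i-h_l)^2.$$
Minimize both sides subject to $h_j=1$. The renewal identity for return times then gives
$$c_j\le\deg(j)\,\lambda\sum_{t\ge0}(1+\lambda)^{-t}\phi_j(t).$$
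Averaging over $j$ yields $\mathcal R_k/k\lesssim1/\log k$ for $k\ge2$. Under the hypotheses of Theorem IV.4(ii), the gap per agent is therefore $\lesssim d^2/(\eta\log k)$ on every such graph, whatever its size.

## VI. Conclusions

Under Assumptions 1–4, we characterized the input that F-DGD applies before its copies have mixed. For a strongly convex total cost, this input follows the equilibrium of a hitting-probability game at all but boundedly many time scales. For convex costs with bounded data per agent, the worst-case gap per agent has order $\mathcal R_k/(\eta k)$. We do not know whether the factor $M^{1/3}$ in Theorem IV.3 can be removed. Directed graphs, input constraints, and costs evaluated at copies of other agents' inputs also remain open.
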